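# Locality and Generalization Capability of Subgraph Reasoning Models: When L Hops Match Entity Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph reasoning models complete a knowledge graph without storing any information about its entities. Existing theory compares their errors on two graphs but does not say when these errors are small. We show that a single model, reading only labels within $L$ hops of the query, is within $\varepsilon$ of the best embedding model of fixed capacity on every knowledge graph with $N$ entities, once $O(N^{1+1/L})$ labeled triplets per relation are known. Nothing is assumed about the graph, the labels, or a training graph. The subgraph extractor may inspect the unlabeled graph; for $L=2$ it need not. The bound is optimal for $L\in\{2,3,5\}$, and for all $L$ under the Erdős girth conjecture: below it, every $L$-hop model is no better than chance on some graph that an embedding model fits exactly. When the best embedding model has small error, a message-passing network of constant width attains the same threshold.

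## 1. Introduction

Knowledge graph completion (KGC) is the task of deciding whether triplets missing from a knowledge graph (KG) are true. Embedding models solve it by fitting a representation to each entity, so they must be fitted again on every new KG. Subgraph reasoning models such as GraIL, NBFNet, and RED-GNN instead score a small subgraph around the query (Teru et al., 2020; Zhu et al., 2021; Zhang & Yao, 2022). They apply directly to unseen entities.

Hwang et al. (2025) decomposed these models into a subgraph extractor and a Subgraph Message-Passing Neural Network (SMPNN). They related the gap between training and inference risk to the stability of the SMPNN and to a distance between the two KGs. A gap is also small when a model fails on both graphs, however. That the subgraph contains enough information to predict the label is left to their Assumptions A.1 and A.2.

We address the question behind these assumptions. *When can a model that reads a few hops do as well, on an arbitrary inference KG, as embeddings fitted to all of that KG?*

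The answer is the Moore bound $N^{1+1/L}$, the density that forces a graph to have cycles of length at most $2L$ (Alon et al., 2002). That short cycles are needed follows from a simple argument. The main work is to show that this density suffices for arbitrary decoders, degree distributions, and label noise. Our contributions are as follows.

- We construct an $L$-hop model whose excess risk over the best embedding model is at most $\varepsilon$ on every KG, given $O(|\mathcal R|N^{1+1/L})$ known triplets (Theorem 4.1).
- We prove a lower bound that matches for $L\in\{2,3,5\}$, and for every $L$ under the girth conjecture (Theorem 4.2).
- For KGs that embeddings fit well, we attain the threshold with an SMPNN of constant width in which only one entity is marked (Theorem 5.1).

## 2. Related Work

**Generalization on Graphs.** Lee et al. (2024) bound the generalization gap of transductive KG models. Hwang et al. (2025), Vasileiou et al. (2025), Keriven & Viegas (2026), and Park et al. (2026) bound such gaps for message-passing models. These bounds do not compare a subgraph model with entity embeddings. Locality has been justified for particular heuristics (Zhang & Chen, 2018) and for a latent space model (Sarkar et al., 2010).

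**Local Matrix Completion.** Neighborhood methods are consistent when entries are sampled uniformly from a latent variable model with independent noise. This holds above $N^{3/2}$ entries (Lee et al., 2016), and at lower densities when longer paths are used (Borgs et al., 2017). Chen et al. (2024) allow arbitrary observation patterns but treat additive and rank-one matrices. Király et al. (2015) complete low-rank matrices from circuits, and Chiang et al. (2014) predict signs from cycles. We allow arbitrary patterns and arbitrary labels together, at a prescribed radius.

**Distribution-Free Matrix Completion.** Global algorithms compete with bounded-norm embeddings under any distribution (Srebro & Shraibman, 2005; Cesa-Bianchi & Shamir, 2011; Hazan et al., 2012). They can be localized by ball carving (Awerbuch, 1985). Each query must then read across the diameter of its cluster, which leads to $N^{1+1/\lceil L/2\rceil}$ triplets. That bound is trivial for two hops.

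## 3. Subgraph Reasoning on an Arbitrary Inference KG

### 3.1. Knowledge Graph Completion

A KG consists of a set $\mathcal V$ of $N$ entities, a set $\mathcal R$ of relations, a set of triplets $\mathcal E\subseteq\mathcal V\times\mathcal R\times\mathcal V$, and labels $y:\mathcal E\to\{-1,+1\}$. Both $\mathcal E$ and $y$ are arbitrary.

A uniformly random set $\mathcal F\subset\mathcal E$ of $m<|\mathcal E|$ triplets is known, together with its labels. Thus the known triplets may be positive or negative. The rest, $\mathcal T=\mathcal E\setminus\mathcal F$, are to be predicted. A model that assigns the score $f(e)$ to a query $e$ has risk

$$\mathcal L_m(f)=\mathbb E\,\frac1{|\mathcal T|}\sum_{e\in\mathcal T}\mathbb 1[y_ef(e)\le0],$$

where the expectation covers the split and any randomness of the model.

### 3.2. Subgraph Reasoning Models

For a query $e=(h,r,t)$, let $\mathcal N_L(e)$ be the set of triplets of $\mathcal F$ with an endpoint at undirected distance at most $L-1$ from $h$ or $t$. These are the triplets that $L$ rounds of message passing can deliver to $h$ and $t$.

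**Definition 3.1 ($L$-Hop Model).** An $L$-hop model consists of an extractor and a scoring function, both possibly randomized. The extractor receives $e$ and $\mathcal F$ without labels. It returns a subgraph of $\mathcal N_L(e)$ with annotations, such as initial embeddings and triplet weights. The scoring function receives this subgraph and its labels. The model is *strictly local* if the extractor also reads only $e$ and $\mathcal N_L(e)$.

As in Hwang et al. (2025), the extractor may consult all of $\mathcal F$. We withhold the labels from it so that it cannot fit embeddings and pass them on as annotations.

### 3.3. Embedding Models

**Definition 3.2 (Embedding Benchmark).** An embedding model with $K$ codes consists of maps $x_r,x'_r:\mathcal V\to[K]$ and decoders $D_r:[K]^2\to\{-1,+1\}$. It predicts $D_r(x_r(h),x_r'(t))$ on $(h,r,t)$. We write $\mathrm{OPT}_K$ for the smallest fraction of $\mathcal E$ that such a model misclassifies.

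The benchmark is fitted with knowledge of all labels, including those of $\mathcal T$. It also covers real embeddings of any dimension.

**Proposition 3.3.** *Let $a_r(h),b_r(t)$ be vectors of norm at most one, and let $\gamma,\varepsilon\in(0,1)$. If $\log_2K\ge\lceil5\gamma^{-2}\ln(1/\varepsilon)\rceil$, then $\mathrm{OPT}_K$ is at most $\varepsilon$ plus the fraction of triplets with $y_{hrt}\langle a_r(h),b_r(t)\rangle\le\gamma$.*

The proof is in Appendix A. Our upper bounds therefore apply to the margin risk of bilinear models such as RESCAL, DistMult, and ComplEx.

## 4. Generalization Capability of L-Hop Models

### 4.1. Upper Bound

**Theorem 4.1 ($L$ Hops Match Embeddings).** *For all $L\ge2$, $K\ge1$, and $\varepsilon\in(0,1)$, there are a constant $C=C(K,L,\varepsilon)$ and an $L$-hop model $f$ such that, on every KG,*

$$m\ge C\,|\mathcal R|\,N^{1+1/L}\quad\Longrightarrow\quad\mathcal L_m(f)\le\mathrm{OPT}_K+\varepsilon .$$

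*For $L=2$, the model can be taken strictly local, with $C=K/\varepsilon^2$.*

The model has no trained parameters, so the theorem covers unseen relations as well as unseen entities.

The proof, in Appendix B, treats the triplets at one entity as a small learning problem. Their features are signed walks that end $L$ steps from the entity. This problem has few effective parameters when walks starting with different triplets share their endpoints. Above the Moore bound, a constant fraction of the walks do so.

In an inhomogeneous graph the other walks must be discarded, and discarding them can destroy the signal. The extractor prevents this by restricting the walks to one class of a partition of the triplets. The partition is chosen without the labels. Nevertheless, for every labeling, discarding walks has little expected effect on the signal.

### 4.2. Lower Bound

Let $z_L(N)$ be the largest number of edges in a bipartite graph on $N$ vertices with no cycle of length at most $2L$.

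**Theorem 4.2 (Failure Below the Girth Bound).** *For every $m<|\mathcal R|\,z_L(N)$ and every $L$-hop model $f$, some KG has $\mathrm{OPT}_2=0$ and $\mathcal L_m(f)\ge1/2$.*

The proof, in Appendix C, uses girth in the same way as lower bounds for distance oracles (Thorup & Zwick, 2005). It applies however stable or expressive the model is, and however it was trained on other KGs.

Projective planes and the graphs of Benson (1966) give $z_L(N)=\Omega(N^{1+1/L})$ for $L\in\{2,3,5\}$. The girth conjecture (Erdős, 1964) asserts this for every $L$. Unconditionally, $z_L(N)=\Omega(N^{1+2/(3L-2)})$ (Lazebnik et al., 1995).

**Corollary 4.3.** *Fix $K\ge2$, $\varepsilon\in(0,1/2)$, and $L\in\{2,3,5\}$. The number of known triplets that is necessary and sufficient for an $L$-hop model to have risk at most $\mathrm{OPT}_K+\varepsilon$ on every KG is $\Theta(|\mathcal R|N^{1+1/L})$. Under the girth conjecture, this holds for every $L\ge2$.*

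For fixed $K$ and $\varepsilon$, empirical risk minimization over the embedding models needs only $O(|\mathcal R|N)$ triplets, by the usual bound for finite classes. The worst-case cost of reading only $L$ hops is therefore a factor $N^{1/L}$.

## 5. Attaining the Threshold by Message Passing

The scoring function in Theorem 4.1 is not efficient. When embeddings fit the KG well, it can be replaced by an SMPNN. We let messages travel in both directions along a triplet, multiplied by its label and its weight.

**Theorem 5.1 (SMPNNs Attain the Threshold).** *For all $L\ge2$, $K\ge1$, and $\varepsilon\in(0,1)$, there are a constant $C=(2K/\varepsilon)^{O(L)}$ and a deterministic $L$-hop model $f$ such that, on every KG,*

$$m\ge C\,|\mathcal R|\,N^{1+1/L}\quad\Longrightarrow\quad\mathcal L_m(f)\le4\sqrt{K\cdot\mathrm{OPT}_K}+\varepsilon .$$

*The extractor obtains its triplet weights from one convex program. The scoring function is an SMPNN with sum aggregation, width $O(1)$, and at most $C\ln(2N)$ layers. Its initial embeddings mark only the tail of the query.*

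Since Theorem 4.2 has $\mathrm{OPT}_2=0$, this threshold is optimal in the same sense.

The weights make every triplet carry the same mass of closed walks of length $2L$. The SMPNN then fits a large-margin classifier to the known triplets at the tail. Stability enters at this point: above the Moore bound, a typical triplet has almost no influence on its own score. The proof is in Appendix D.

## 6. Conclusion and Future Works

At the Moore density, $L$ hops contain all that is needed to match entity embeddings on any KG. For $L\in\{2,3,5\}$, no smaller order of density suffices.

Several limitations remain. For other $L$, optimality depends on the girth conjecture. For $L\ge3$, our extractors use unlabeled structure beyond $L$ hops, and the constant in Theorem 4.1 is doubly exponential in a polynomial of $KL/\varepsilon$. Our upper bounds use known negative triplets, and they use the union of the two neighborhoods rather than GraIL's intersection. We do not know whether these restrictions can be removed.

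## A. Preliminaries

### A.1. Proof for Proposition 3.3

Encode each vector by its signs under $k=\lceil5\gamma^{-2}\ln(1/\varepsilon)\rceil$ random hyperplanes (Charikar, 2002). Each position votes $+1$ if the two codes agree there and $-1$ otherwise. The decoder takes the majority.

On a triplet with margin above $\gamma$, the votes are independently correct with probability at least $1/2+\gamma/\pi$. By Hoeffding's inequality, the decoder errs with probability at most $e^{-2k\gamma^2/\pi^2}\le\varepsilon$. Some choice of hyperplanes is at least as good as the average. □

### A.2. Reduction to One Bipartite Graph

Let $G$ be a simple bipartite graph with $N$ heads, $N$ tails, $M$ edges, degrees $d(\cdot)$, and edge labels $y$. A *local rule* knows $G$ and predicts each $y_e$ from the labels of the other edges on walks of length at most $L$ from an endpoint of $e$.

Let $\mathrm{err}$ be the rule's expected number of mistakes. Let $\mathrm{opt}$ be the number of mistakes of the best embedding model with $K$ codes on $(G,y)$, and let $x(v)$ be the code that this model gives to $v$.

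A local rule defines an $L$-hop model. Given $e=(h,r,t)$, apply the rule to the graph $G_r$ formed by the $r$-triplets of $\mathcal F\cup\{e\}$ on two copies of $\mathcal V$. If $e$ is uniform in $\mathcal T$, then $\mathcal F\cup\{e\}$ is a uniform $(m+1)$-subset of $\mathcal E$, and $e$ is uniform within it. Hence

$$\mathcal L_m(f)=\frac{\mathbb E\sum_r\mathrm{err}(G_r)}{m+1},\qquad\frac{\mathbb E\sum_r\mathrm{opt}(G_r)}{m+1}\le\mathrm{OPT}_K.\tag{1}$$

### A.3. Prediction at One Vertex

Write $\mathrm{clip}$ for truncation to $[-1,1]$. The next lemma uses the forecaster of Cover (1965).

**Lemma A.1.** *Given vectors $c_1,\dots,c_n$, there are forecasts $\hat y_i\in[-1,1]$, each depending only on these vectors and on $y_1,\dots,y_{i-1}$, such that for all $y\in\{-1,+1\}^n$,*

$$\sum_iy_i\hat y_i\ge\max_{\|g\|_\infty\le1}\sum_iy_i\,\mathrm{clip}\langle c_i,g\rangle-\sum_z\Big(\sum_ic_i(z)^2\Big)^{1/2}.$$

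*Proof.* Call the maximum $\Psi(y)$. Changing one label changes it by at most $2$. Under uniform signs $\sigma$, its Doob martingale therefore has increments $y_i\hat y_i$ with $\hat y_i$ as required. Thus $\sum_iy_i\hat y_i=\Psi(y)-\mathbb E\Psi(\sigma)$.

Coordinatewise $1$-Lipschitz maps do not increase Rademacher averages (Ledoux & Talagrand, 1991). So $\mathbb E\Psi(\sigma)\le\mathbb E\|\sum_i\sigma_ic_i\|_1$, and Jensen's inequality finishes the proof. □

Predicting $+1$ with probability $(1+\hat y_i)/2$ gives a mistake with probability $(1-y_i\hat y_i)/2$.

## B. Proof for Theorem 4.1

### B.1. Two Hops

Let $\tau=4\varepsilon/K$. At each tail $t$, apply Lemma A.1 to the edges $ht$ in random order. Take $c_{ht}(z)=y_{hz}/(\tau d(h))$ for the neighbors $z\ne t$ of $h$, and zero otherwise. These vectors involve no label at $t$, and the rule is strictly local. By Cauchy–Schwarz, the subtracted terms total at most

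$$\frac1\tau\sum_t\Big(N\sum_{h\sim t}\frac1{d(h)}\Big)^{1/2}\le\frac{N^{3/2}}\tau .$$

Put $v_b(h)=d(h)^{-1}\sum_{z\sim h}y_{hz}\mathbb 1[x(z)=b]$. Then $M-2\,\mathrm{opt}\le\sum_{h,b}d(h)|v_b(h)|$.

At $t$, choose $g(z)=\mathbb 1[x(z)=x(t)]$. This gives $\tau\langle c_{ht},g\rangle=v_{x(t)}(h)-y_{ht}/d(h)$. Since $v\,\mathrm{clip}(v/\tau)\ge|v|-\tau/4$,

$$M-2\,\mathrm{err}\ge M-2\,\mathrm{opt}-\frac{K\tau M}4-\frac N\tau-\frac{N^{3/2}}\tau .$$

Thus $\mathrm{err}\le\mathrm{opt}+\varepsilon M/2+KN^{3/2}/(4\varepsilon)$, and (1) proves the claim for $L=2$.

### B.2. Walks and Their Overlap

Each edge gives two arcs. Inner products and norms of functions on the $2M$ arcs refer to the uniform probability measure. Put $\bar\phi(u\to v)=\phi(v\to u)$ and $Y\phi=y\bar\phi$. The operator $Y$ is a self-adjoint isometry.

A partition $\mathcal P$ of the edges splits each vertex into *nodes*, one for each class meeting it. In the resulting split graph, let $\Pi$ average a function over the arcs entering each node. This is an orthogonal projection, and its range grows when $\mathcal P$ is refined. Define

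$$P\phi=\Pi\bar\phi,\qquad A=\Pi Y .$$

Both operators are contractions in $L^1$, $L^2$, and $L^\infty$. On the range of $\Pi$, the operator $A$ is self-adjoint.

Consider the random walk in the split graph with arcs $a_1,\dots,a_L$ and nodes $X_0,\dots,X_L$, where $a_1$ is uniform. Then

$$P\phi(a_1)=\mathbb E[\phi(a_2)\mid a_1],\qquad A\phi(a_1)=\mathbb E[y(a_2)\phi(a_2)\mid a_1].$$

Let $\mu_a^j$ be the law of $X_j$ given $a_1=a$. Let $\nu_a^j$ be the sum of $\mu_{a'}^j$ over all arcs $a'$ leaving the same node as $a$. For $\eta\in(0,1)$, define the *overlap*

$$\theta^j(a)=\sum_z\min\{\mu_a^j(z),\,\eta\nu_a^j(z)\},\qquad\theta=\theta^L .$$

Applying one Markov kernel to two measures cannot reduce their common mass. Hence $\theta^j\le\theta$ for $j\le L$.

The next lemma is a Moore bound for the overlap, in the spirit of the path counting of Faudree & Simonovits (1983).

**Lemma B.1.** *Let $\delta=(\varepsilon/8)^L/(2L)$. If the split graph has $N'$ nodes and $M\ge C(\varepsilon,\eta,L)\,N'^{\,1+1/L}$, then at most $\varepsilon M$ edges have $\theta<\delta$ on both arcs.*

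*Proof.* Suppose there are more, and start from the set of these edges. While some node $v$ meets a positive number of them that is below $\frac\varepsilon8(d(v)+2M/N')$, delete those edges. At most $\varepsilon M/2$ edges are deleted.

Call the remaining set $S$. Every node meeting $S$ has degree at least $\varepsilon M/(4N')$ and has at least an $\varepsilon/8$ fraction of its edges in $S$. So the walk stays in $S$ with probability at least $(\varepsilon/8)^L=2L\delta$.

For $j=L-l+1$, put $\pi_l=\mu_{a_l}^j(X_L)/\nu_{a_l}^j(X_L)$. Given that $a_l$ is an arc $a$ of $S$, the event $\pi_l\le\eta$ has probability at most $\theta^j(a)<\delta$. Thus, with probability at least $L\delta$, the walk stays in $S$ and every $\pi_l$ exceeds $\eta$.

By Bayes' rule, $\pi_l$ is the probability of $a_l$ given $X_{l-1}$ and $X_L$. By the Markov property, $\prod_l\pi_l$ is the probability of the whole walk given $X_0$ and $X_L$. Each pair of endpoints therefore has at most $\eta^{-L}$ such walks. Given $X_0$, each has probability at most $(4N'/(\varepsilon M))^L$. Hence

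$$L\delta\le N'\Big(\frac{4N'}{\varepsilon\eta M}\Big)^L,$$

which is false when the constant is large enough. □

### B.3. Reweighting the Walks

For a weight $\omega(a_1,\dots,a_L)$, define

$$T_\omega g(a)=\mathbb E[\omega\,y(a_2)\cdots y(a_L)\,g(a_L)\mid a_1=a],\qquad\theta_\omega(a)=\mathbb E[\omega\mid a_1=a].$$

For $\omega=1$ we have $T_\omega=A^{L-1}$. We show that any other weight only rescales this operator, unless a bounded refinement of $\mathcal P$ changes the label statistics.

**Lemma B.2.** *Let $0\le\omega\le1$ and $\rho\in(0,1)$. There is a refinement of $\mathcal P$, independent of the labels, that splits each class into at most $C(\rho,L)$ parts and has the following property. Let $\Pi',A'$ belong to this refinement or to any finer partition. For all labels and all $g$ with $|g|\le1$,*

$$\|T_\omega g-\theta_\omega A^{L-1}g\|_1\le3\rho+\frac1\rho\sum_{j=0}^{L-2}\|(A'-A)A^jg\|_2 .$$

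*Proof.* Call $\Phi=\prod_lf_l(a_l)$ a *product* if every $|f_l|\le1$. We use the weak regularity argument of Frieze & Kannan (1999). Start with the residual $\omega^\circ=\omega$. While $\mathbb E[\omega^\circ\Phi]>\rho$ for some product, subtract $\rho\Phi$ from it. Each step reduces $\mathbb E[(\omega^\circ)^2]$ by at least $\rho^2$. We obtain

$$\omega=\omega^\circ+\rho\sum_{k\le k_0}\Phi_k,\qquad k_0\le\rho^{-2},$$

with $|\mathbb E[\omega^\circ\Phi]|\le\rho$ for every product.

The function to be bounded is linear in $\omega$. Testing against signs of $a_1$ shows that $\|T_{\omega^\circ}g\|_1\le\rho$ and $\|\theta_{\omega^\circ}\|_1\le\rho$. So $\omega^\circ$ contributes at most $2\rho$.

For a product $\Phi_k=\prod_lf_l(a_l)$, set

$$c_L=f_L,\quad c_l=f_l\,Pc_{l+1},\qquad u_L=f_Lg,\quad u_l=f_l\,Au_{l+1}.$$

Then $\theta_{\Phi_k}=c_1$ and $T_{\Phi_k}g=u_1$. The functions $c_l$ lie in $[-1,1]$ and do not involve labels. Round them to precision $\rho^2/L$, for all $k$ and $l$. Refine $\mathcal P$ according to the rounded values on the head-to-tail arc and on the tail-to-head arc of each edge.

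For each such function $c$, the reversal $\bar c$ is now uniformly within $\rho^2/L$ of some $\tilde c$ in the range of $\Pi'$. For $|v|\le1$, the identity $\Pi\Pi'=\Pi$ gives

$$A(cv)-(Pc)(Av)=\Pi\big[(\bar c-\tilde c)(Yv-\Pi'Yv)\big]+\Pi\big[\bar c\,(A'-A)v\big].$$

The $L^1$ norm of the right side is at most $\rho^2/L+\|(A'-A)v\|_2$. Apply this with $c=c_{l+1}$ and $v=A^{L-l-1}g$, for $l=L-1,\dots,1$. Since $A$ contracts $L^1$, the errors add, and

$$\|u_1-c_1A^{L-1}g\|_1\le\rho^2+\sum_{j=0}^{L-2}\|(A'-A)A^jg\|_2 .$$

The coefficients of the $\Phi_k$ sum to at most $1/\rho$, which proves the lemma. □

### B.4. Choosing a Partition at Random

As in the strong regularity lemma (Alon et al., 2000), most steps in a long chain of refinements change little. We need this for vectors that themselves depend on the step.

**Lemma B.3.** *Let $\mathcal P_0,\dots,\mathcal P_{q^J}$ be successive refinements, with operators $\Pi_i,A_i$. Let $i$ be uniform in $\{0,\dots,q^J-1\}$, and fix $\beta$ with $\|\beta\|_2\le1$. For $0\le j<J$,*

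$$\mathbb E_i\|(A_{i+1}-A_i)A_i^j\beta\|_2\le(j+1)/\sqrt q .$$

*Proof.* Let $[l_j,r_j)$ be the $q$-adic interval of length $q^{J-j}$ containing $i$. Put $w_0=\beta$ and $w_{j+1}=A_{l_{j+1}}w_j$. Then $w_j$ depends only on $[l_j,r_j)$. Let

$$\Delta_j=\|(\Pi_{r_{j+1}}-\Pi_{l_{j+1}})Yw_j\|_2 .$$

Given $[l_j,r_j)$, the $q$ possible vectors inside this norm are mutually orthogonal projections of $Yw_j$. Hence $\mathbb E\Delta_j\le q^{-1/2}$.

Both $\|(A_i-A_{l_{j+1}})w_j\|_2$ and $\|(A_{i+1}-A_i)w_j\|_2$ are at most $\Delta_j$. The first bound gives $\|A_i^j\beta-w_j\|_2\le\Delta_0+\dots+\Delta_{j-1}$ by induction. Since $A_{i+1}-A_i$ is a contraction in $L^2$, the second bound shows that the norm in the lemma is at most $\Delta_0+\dots+\Delta_j$. □

### B.5. The Rule and Its Analysis

**Parameters.** Take $\delta$ from Lemma B.1, and now let $\tau=\varepsilon/K$. The polynomial

$$p(z)=z\big(1-(1-z^2)^s\big)^L=\sum_{j=L}^Jp_jz^j$$

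satisfies $|p(z)-z|\le L|z|e^{-sz^2}\le L/\sqrt s$ on $[-1,1]$. Choose $s$ so that this is at most $\varepsilon\tau/K$. Set

$$B=\sum_j|p_j|\ge1,\qquad\eta=\Big(\frac{\varepsilon\tau\delta}B\Big)^2,\qquad\rho=\frac{\varepsilon\tau\delta}{KB},\qquad q=\Big\lceil\frac{L^2J^2}{\rho^4}\Big\rceil .$$

**Extractor.** Let $\mathcal P_0$ have one class. Given $\mathcal P_i$, define for its walk

$$\omega_i=\min\{1,\;\eta\,\nu^L_{a_1}(X_L)/\mu^L_{a_1}(X_L)\}.$$

Then $\theta_{\omega_i}$ is the overlap $\theta_i$ for this partition. From each edge that has an arc with $\theta_i\ge\delta$, put exactly one such arc into a set $O_i$.

Obtain $\mathcal P_{i+1}$ by applying Lemma B.2 to $\omega_i$, and then splitting each class according to which arc of an edge, if any, lies in $O_i$. Thus $\mathbb 1_{O_i}$ is in the range of $\Pi_{i+1}$.

Continue up to $\mathcal P_{q^J}$. Every partition has at most $n=n(K,L,\varepsilon)$ classes. Draw $i$ as in Lemma B.3. From now on we drop the index $i$ and use a prime for $i+1$. No label has been used so far.

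We may assume $M\ge C_0N^{1+1/L}$, where $C_0=C_0(K,L,\varepsilon)$ is so large that Lemma B.1 applies with $N'\le2nN$ and that $LnN/M\le\rho$. For smaller $M$, every rule has $\mathrm{err}\le C_0N^{1+1/L}$.

**Scoring function.** Let $T$ be $T_\omega$ with the walks that return to $X_0$ given weight zero. For a function $g$ of the final node, write

$$\frac{B\,Tg(a)}{\tau\theta(a)}=\sum_zc_a(z)g(z),\qquad a\in O .$$

At each node $u$, apply Lemma A.1 to the arcs of $O$ leaving $u$. Their vectors $c_a$ use only labels on $L$-step walks from $u$, and no label at $u$. The rule is therefore local. On edges with no arc in $O$, set $\hat y=0$.

**The cost of learning.** Omitting the superscript $L$, we have $|c_a(z)|\le\frac B{\tau\delta}\min\{\mu_a(z),\eta\nu_a(z)\}$. The arcs leaving $u$ share one measure $\nu$, of mass $d(u)$. Bounding the squared minimum by the product of its two terms gives

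$$\sum_z\Big(\sum_ac_a(z)^2\Big)^{1/2}\le\frac{B\sqrt\eta}{\tau\delta}\sum_z\nu(z)=\varepsilon\,d(u).\tag{2}$$

These terms total at most $2\varepsilon M$.

**A comparator.** For $b\in[K]$, let $\beta_b(u\to v)=\mathbb 1[x(v)=b]$ and

$$g_b=\sum_jp_jA^{j-L+1}\beta_b .$$

Both functions lie in the range of $\Pi$, so they are functions of the final node. Also $|g_b|\le B$. The rule never computes $g_b$; we use $g_{x(u)}/B$ only as a candidate in the maximum at $u$.

By the spectral theorem, $\|A^{L-1}g_b-A\beta_b\|_2\le\varepsilon\tau/K$. Applying Lemmas B.2 and B.3 to each term of $g_b$ gives

$$\mathbb E_i\|T_\omega g_b-\theta A^{L-1}g_b\|_1\le B\Big(3\rho+\frac{LJ}{\rho\sqrt q}\Big)\le4B\rho .$$

The split graph is simple, so $\mathbb P(X_l=X_0)\le\mathbb E[1/d(X_{l-1})]\le nN/M$ for $l\ge1$. Replacing $T_\omega$ by $T$ therefore costs at most another $B\rho$. With $\psi_b=\mathrm{clip}(A\beta_b/\tau)$, we obtain

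$$\mathbb E_i\sum_b\Big\|\mathbb 1_O\Big(\mathrm{clip}\frac{Tg_b}{\tau\theta}-\psi_b\Big)\Big\|_1\le K\Big(\frac{5B\rho}{\tau\delta}+\frac\varepsilon K\Big)=6\varepsilon.\tag{3}$$

**Comparison with the embedding model.** Let $\chi_b(u\to v)$ be the prediction of the optimal embedding model for an edge between $v$ and a vertex of code $b$ on the other side. The function $\mathbb 1_O(\psi_b-\chi_b)$ lies in the range of $\Pi'$ and is bounded by $2$. Moreover, $(\psi_b-\chi_b)A\beta_b\ge-\tau$ pointwise. Therefore

$$\langle\mathbb 1_O(\psi_b-\chi_b),Y\beta_b\rangle=\langle\mathbb 1_O(\psi_b-\chi_b),A'\beta_b\rangle\ge-\tau-2\|(A'-A)\beta_b\|_2 .$$

By Lemma B.3 with $j=0$,

$$\mathbb E_i\sum_b\langle\mathbb 1_O(\psi_b-\chi_b),Y\beta_b\rangle\ge-K\tau-\frac{2K}{\sqrt q}\ge-3\varepsilon.\tag{4}$$

Since $Y\beta_b(u\to v)=y_{uv}\mathbb 1[x(u)=b]$, the quantity $2M\sum_b\langle\mathbb 1_O\chi_b,Y\beta_b\rangle$ counts the correct minus the incorrect predictions of the embedding model on $O$. By Lemma B.1, it is at least $M-2\,\mathrm{opt}-\varepsilon M$. Combining this with Lemma A.1 and (2)–(4),

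$$M-2\,\mathrm{err}\ge M-2\,\mathrm{opt}-\varepsilon M-2M(6\varepsilon+3\varepsilon)-2\varepsilon M .$$

For every $M$, we conclude that $\mathrm{err}\le\mathrm{opt}+11\varepsilon M+C_0N^{1+1/L}$. Equation (1) and a rescaling of $\varepsilon$ complete the proof. □

## C. Proof for Theorem 4.2

Let $H$ attain $z_L(N)$, and orient its edges from one side to the other. Let $\mathcal E$ contain a copy of $H$ for every relation. Draw independent uniform signs $s_r(v)$ and put $y_{hrt}=s_r(h)s_r(t)$. Then $\mathrm{OPT}_2=0$.

Fix $\mathcal F$ and a query $e=(h,r,t)$. Let $H_e$ consist of the edges of $H$, other than $ht$, with an endpoint within $H$-distance $L-1$ of $\{h,t\}$. Every $r$-triplet of $\mathcal N_L(e)$ lies in $H_e$. We claim that $H_e$ does not connect $h$ to $t$.

Since $H$ is bipartite, the distances from any vertex of their component to $h$ and to $t$ differ by exactly one. A path from $h$ to $t$ in $H_e$ would contain an edge $uv$ with $u$ nearer to $h$ and $v$ nearer to $t$. The triangle inequality gives $\mathrm{dist}(u,h)=\mathrm{dist}(v,t)$, and this distance is at most $L-1$. The two shortest paths avoid $ht$. Together with $uv$ and $ht$, they contain a cycle of length at most $2L$, a contradiction.

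Flip $s_r$ on the component of $h$ in $H_e$. This preserves every visible label and reverses $y_e$. So $y_e$ is uniform given the model's input, and the risk averaged over the signs is at least $1/2$. Some choice of signs therefore has risk at least $1/2$. □

## D. Proof for Theorem 5.1

We construct a local rule on $G$. In this appendix, vectors have the Euclidean norm and $\|\cdot\|_p$ is the Schatten norm. We use Hölder's inequality for these norms, and the fact that keeping only disjoint diagonal blocks of a matrix does not increase them (Bhatia, 1997).

### D.1. Triplet Weights

For positive edge weights $w$, let $W$ be the symmetric weighted adjacency matrix. Choose $w$ to minimize

$$\frac1{4L}\operatorname{tr}W^{2L}-\sum_e\ln w_e .$$

This function is strictly convex and tends to infinity as any $w_e$ tends to $0$ or $\infty$. At its minimum,

$$w_{uv}\,W^{2L-1}(u,v)=1\quad\text{for every edge }uv.\tag{5}$$

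Hence $W^{2L}(v,v)=d(v)$ and $\operatorname{tr}W^{2L}=2M$.

On the edges at a vertex $v$, define $Q_v(vu,vu')=w_{vu}w_{vu'}W^{2L-2}(u,u')$. This matrix is positive semidefinite, and by (5) it is doubly stochastic. Put

$$\xi=\frac1{2M}\sum_v\operatorname{tr}Q_v=\frac1{2M}\sum_vW^2(v,v)\,W^{2L-2}(v,v).$$

This quantity measures degenerate closed walks; compare Janzer (2023) for unweighted graphs.

Jensen's inequality for the spectral measure gives $W^{2L-2}(u,u)\le d(u)^{1-1/L}$. Each diagonal entry of $Q_v$ is at most its square root. The operator norm of $W$ is at most $(2M)^{1/(2L)}$. Therefore

$$2M\xi\le\sum_{v,u}W(v,u)\,d(u)^{\frac{L-1}{2L}}\le\sqrt{2N}\,(2M)^{\frac1{2L}}\Big(\sum_ud(u)^{1-\frac1L}\Big)^{1/2}\le\sqrt{2M(2N)^{1+1/L}}.\tag{6}$$

### D.2. The Classifier and Its Stability

Let $Z$ be $W$ with each entry multiplied by its label. For a tail $t$, let $Z_t$ be $Z$ with row and column $t$ set to zero. For $e=ht$, define

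$$\psi_e=w_eZ_t^{L-1}\mathbf 1_h .$$

These features involve no label at $t$, and $|\langle\psi_e,\psi_{e'}\rangle|\le Q_t(e,e')$.

Fix $\lambda\ge1$. At each tail $t$, let $\alpha\in[0,1]^{d(t)}$ minimize

$$\frac12\sum_{e\ni t}(\alpha_e-1)^2+\frac\lambda2\Big\|\sum_{e\ni t}\alpha_ey_e\psi_e\Big\|^2,\tag{7}$$

and put $g_t=\lambda\sum_{e\ni t}\alpha_ey_e\psi_e$. By optimality, $\alpha_e$ is the truncation of $1-y_e\langle\psi_e,g_t\rangle$ to $[0,1]$. In particular,

$$\|g_t\|^2=\lambda\sum_{e\ni t}\alpha_ey_e\langle\psi_e,g_t\rangle\le\lambda\,d(t).\tag{8}$$

To predict $e$, the rule solves (7) without $e$, obtaining $\alpha'$ and $g'$. Its score is $\langle\psi_e,g'\rangle$.

We follow the leave-one-out argument of Jaakkola & Haussler (1999). Adding the optimality inequalities of the two problems over the coordinates other than $e$ gives

$$\sum_{e'\ne e}(\alpha_{e'}-\alpha'_{e'})^2+\Big\langle g_t-g',\;\frac{g_t-g'}\lambda-\alpha_ey_e\psi_e\Big\rangle\le0 .$$

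Hence $\|g_t-g'\|\le\lambda\alpha_e\|\psi_e\|$. Removing $e$ thus changes its score by at most $\lambda\alpha_eQ_t(e,e)$.

If $\alpha_e\le1/2$ and $\lambda Q_t(e,e)\le1/2$, it follows that $y_e\langle\psi_e,g'\rangle\ge1/4$. By Markov's inequality, even when scores are computed only to accuracy $1/8$,

$$\mathrm{err}\le2\sum_e\alpha_e+4\lambda\xi M.\tag{9}$$

### D.3. Bounding the Coefficients

Let $U(h,t)=\alpha_{ht}y_{ht}w_{ht}$ for each edge with head $h$ and tail $t$, and let all other entries of $U$ be zero. Then $g_t=\lambda Z_t^{L-1}U\mathbf 1_t$.

The difference $(Z^{L-1}-Z_t^{L-1})U\mathbf 1_t$ comes from the $L$-step walks from $t$ that revisit $t$. The absolute value of its entry at $z$ is at most $W^L(t,z)$. It is also at most $\sum_{1\le j\le L/2}W^{2j}(t,t)W^{L-2j}(t,z)$. Multiplying these two bounds, its squared norm is at most

$$\sum_{1\le j\le L/2}W^{2j}(t,t)\,W^{2L-2j}(t,t)\le L\,W^2(t,t)\,W^{2L-2}(t,t),$$

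because $j\mapsto W^{2j}(t,t)$ is log-convex. Summing over $t$ and using (8),

$$\|Z^{L-1}U\|_2\le\zeta\sqrt{2M},\qquad\zeta=\lambda^{-1/2}+\sqrt{L\xi}.$$

Let $n_j=\|Z^jU\|_{2L/(j+1)}$. We have $(Z^jU)^\top Z^jU=(Z^{j-1}U)^\top Z^{j+1}U$, so Hölder's inequality gives $n_j^2\le n_{j-1}n_{j+1}$ for $1\le j\le L-2$. Also $|U|\le W$ entrywise, so expanding the trace gives $n_0\le(2M)^{1/(2L)}$. Therefore

$$\|ZU\|_L=n_1\le n_0^{\frac{L-2}{L-1}}\,n_{L-1}^{\frac1{L-1}}\le(2M)^{1/L}\zeta^{\frac1{L-1}}.$$

Let $\Lambda$ keep only the entries of $W^{2L-2}$ between tails with equal codes. Then $\|\Lambda\|_{L/(L-1)}\le(2M)^{1-1/L}$, and so

$$2M\zeta^{\frac1{L-1}}\ge\operatorname{tr}(\Lambda ZU)=\sum_h\;\sum_{\substack{t,u\sim h\\x(t)=x(u)}}\alpha_{ht}\,y_{ht}y_{hu}\,Q_h(ht,hu).$$

In this sum, $y_{ht}y_{hu}=1$ unless the embedding model errs on one of the two edges. Since $Q_h$ is doubly stochastic, replacing every such product by $1$ changes the sum by at most $4\,\mathrm{opt}$.

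Let $\alpha^{h,b}$ be the vector on the edges at $h$ with entries $\alpha_{ht}\mathbb 1[x(t)=b]$. The matrix $Q_h$ is positive semidefinite and fixes $\mathbf 1$, so $Q_h\succeq\mathbf 1\mathbf 1^\top/d(h)$. Using $0\le\alpha\le1$ and Cauchy–Schwarz,

$$2M\zeta^{\frac1{L-1}}+4\,\mathrm{opt}\ge\sum_{h,b}\langle\alpha^{h,b},Q_h\alpha^{h,b}\rangle\ge\sum_{h,b}\frac{\langle\mathbf 1,\alpha^{h,b}\rangle^2}{d(h)}\ge\frac{(\sum_e\alpha_e)^2}{KM}.$$

Substituting into (9) gives

$$\mathrm{err}\le4\sqrt{KM\,\mathrm{opt}}+\Big(2\sqrt{2K}\,\zeta^{\frac1{2L-2}}+4\lambda\xi\Big)M .$$

Take $\lambda=4(32K/\varepsilon^2)^{2L-2}$. If $\xi\le\varepsilon/(8L\lambda)$, then $\zeta\le2\lambda^{-1/2}$ and the bracket is at most $\varepsilon$. By (6), this holds whenever $M\ge C_0N^{1+1/L}$, where $C_0=128L^2\lambda^2/\varepsilon^2$. Hence, for every $M$,

$$\mathrm{err}\le4\sqrt{KM\,\mathrm{opt}}+\varepsilon M+C_0N^{1+1/L}.$$

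The risk bound follows from (1), Cauchy–Schwarz, Jensen's inequality, and a rescaling of $\varepsilon$.

### D.4. Implementation as an SMPNN

The Hessian of (7) lies between $I$ and $(1+\lambda)I$. Projected gradient descent with step $1/(1+\lambda)$ therefore contracts by a factor $\lambda/(1+\lambda)$. An error of Euclidean size $\Delta$ in $\alpha'$ changes the score by at most $\lambda\Delta$. Starting from zero, $\lceil(1+\lambda)\ln(8\lambda\sqrt N)\rceil$ steps give the required accuracy $1/8$.

The extractor keeps the $r$-triplets of $\mathcal N_L(e)$ with their weights. Each entity has registers for its head copy and its tail copy. One layer from the marked tail tells each known neighbor $h'$ the value $y_{h't}w_{h't}$. This neighbor also stores $\alpha'_{h't}$.

Put $u(h')=\alpha'_{h't}y_{h't}w_{h't}$, with $u=0$ elsewhere. The gradient at $h'$ is

$$\alpha'_{h't}-1+\lambda\,y_{h't}w_{h't}\,(Z_t^{2L-2}u)(h').$$

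One gradient step thus takes $2L-2$ layers of weighted sum aggregation, with the marked copy held at zero. The readout returns $(Z_t^{2L-2}u)(h)$, which is a positive multiple of the score.

Every walk that contributes to these values has length $2L-2$ and joins two neighbors of $t$ in $G$. Each of its edges has an endpoint within $L-2$ steps of one end, so it lies in $\mathcal N_L(e)$. The network has width $O(1)$ and $O(L\lambda\ln(2\lambda N))$ layers. □
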